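# On the Optimal Trade-off between Input Bits and Width in Binary Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary neural network (BNN) can process a real input only after that input has been encoded in bits, and the number of bits governs both I/O and energy. Stochastic computing (SC) supplies one such encoding, with $M$ bits per coordinate and one binary neuron per real neuron. We ask what can be gained by allowing an arbitrary joint encoding and additional binary neurons.

Suppose that $N$ binary neurons reading $nM$ bits must reproduce a layer of $k\le N$ real neurons with $n$ inputs, and put $r=N/k$. For fixed $N$ and $k$, we prove that the optimal worst-case error is $M^{-r}$ up to logarithmic factors, uniformly in $n\ge 2k$. The lower bound allows any activation functions and any later layers. When the counts are combined linearly and $r\ge2$, the exact order is $(\ln M)^{r-1}/M^{r}$. The ratio $r$ need not be an integer, so a single additional binary neuron improves the exponent of all $k$ outputs at once.

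## 1 Introduction

A binary neuron is a very cheap circuit: it applies XNOR gates to two bit vectors and counts the ones. Real data must first be converted to bits, however, and each bit has to be delivered to the chip and processed by each neuron. The length of the encoding is therefore a central cost of a BNN.

Wang et al. [1] obtain an encoding from stochastic computing-based neural networks (SCNNs). Each of the $n$ coordinates becomes a stream of $M$ bits, and the concatenated streams form a BNN input of length $m=nM$. Their sufficient stream length for error $\epsilon$ grows like $\epsilon^{-2}$. They argue that SCNNs and BNNs need equally many input bits, because the same bits can be read in either way. They also identify the input size as the main bottleneck of BNN hardware.

This leaves open how many bits are really needed. A BNN does not have to encode the coordinates separately, and it does not have to use exactly one binary neuron per real neuron. Can a joint encoding spread the cost of precision over the $n$ coordinates? How many input bits does an additional neuron save? Can nonlinear activations or further layers save more?

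We answer these questions for a layer of $k$ real neurons simulated by $N\ge k$ binary neurons. Up to a factor $O(\ln(1/\epsilon))$ in either direction, the necessary and sufficient number of input bits is
$$m= n\,\epsilon^{-k/N},$$
whatever computation follows the binary neurons. For a linear output layer and $N\ge2k$, the exact order is
$$m\asymp n\,\epsilon^{-k/N}\big(\ln(1/\epsilon)\big)^{1-k/N}.$$
The constants depend on $N$ but not on $n$ or $\epsilon$. Counting gives only the two separate bounds $m\gtrsim n\ln(1/\epsilon)$ and $m\gtrsim\epsilon^{-k/N}$. Our lower bounds show that the second cost is paid again for every coordinate.

## 2 Background and Related Work

### 2.1 Bit-Streams and Multi-Bit BNNs

Independent streams of length $M$ compute a product with error of order $M^{-1/2}$. Deterministic streams remove the random fluctuation [2], and evenly spread streams reach error $O(\ln M/M)$ [3]. Manohar [4] compares the costs of stochastic and positional representations.

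Multi-bit BNNs combine several counts. DoReFa-Net [5] uses one count for each pair of bit planes, and ABC-Net [6] learns the coefficients of the combination. Our construction starts from the same bit-plane idea. Approximation theorems for networks with one-bit weights appear in [7, 8], where accuracy is obtained by enlarging the network. Here the width is fixed and the encoding is optimized.

### 2.2 Binary Codes for Inner Products

If the decoder may inspect the codewords themselves, $O(n\ln(1/\epsilon))$ bits suffice to recover inner products. Sharp results for such decoders are in [9, 10]. A binary neuron reveals only a Hamming distance. For a single Hamming distance, Neyshabur et al. [11] show the benefit of coding the two sides differently, and Yi, Caramanis and Price [12] prove lower bounds for embedding finite point sets. We know of no earlier lower bound, other than counting, for several counts taken on an arbitrary encoding.

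### 2.3 Proof Techniques

Several of our tools are known. Lemma 2 is an explicit finite form of Kronecker's approximation theorem, and Lemma 3 uses Dirichlet's box principle. Applying a polynomial to a low-rank matrix entry by entry is a standard source of rank bounds [13]. Lemma 5 is a version of leverage-score reweighting [14], which is related to Forster's transform [15]. Lemma 6 is a special case of a bound of Nie and Wang [16]. We prove all the lemmas in the form in which we use them.

## 3 Layers of Interest and Their Binary Simulations

Let $I_n=[0,1]^n$. A layer of $k$ real neurons is a matrix $W\in[-1,1]^{k\times n}$, with columns $w^1,\dots,w^n$. The quantity to be reproduced is the vector of scaled pre-activations $Wx/n$. Biases and activations can be applied afterwards. For vectors, $\|\cdot\|$ denotes the maximum norm.

**Definition 1.** A *binary simulation* with $m$ input bits and $N$ neurons consists of

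- one encoder $A:I_n\to\{\pm1\}^m$;
- for each layer $W$, a weight matrix $B_W\in\{\pm1\}^{N\times m}$ and a read-out $\phi_W:\mathbb Z^N\to\mathbb R^k$.

Its *error* is
$$\sup_{W}\ \sup_{x\in I_n}\ \big\|\phi_W(B_WA(x))-Wx/n\big\|.$$

The encoder may mix the coordinates in any way. It may not depend on $W$, since otherwise it could compute the answer itself. The read-out is unrestricted, so the definition covers every BNN whose first layer has $N$ neurons. An SCNN layer with exact counters and fixed random seeds is an example with $N=k$.

**Definition 2.** $E(m)$ is the infimum of the error over all binary simulations. $E_{\rm lin}(m)$ is the infimum over those with affine read-outs $\phi_W(y)=\gamma_W+\Gamma_Wy$. The real coefficients $\gamma_W,\Gamma_W$ are not assumed to be bounded.

Throughout,
$$N\ge k,\qquad r=N/k,\qquad M=m/n\ge2 .$$
The positive constants $c,C$, and the meaning of "large $M$", depend only on $N$ and $k$.

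We make two reductions. First, $E$ and $E_{\rm lin}$ are nonincreasing in $m$, because constant bits can be appended. Both are also at most $1$. It therefore suffices to prove each theorem for large $M$.

Second, we may assume that $A$ is Borel measurable. Indeed, replace $A(x)$ by the first codeword $a$, in a fixed order, such that $x$ lies in the closure of $A^{-1}(a)$. Since $Wx$ is continuous in $x$, the error does not increase.

## 4 The Optimal Error of Binary Simulation

We first construct a simulation. We then prove a lower bound for affine read-outs, which matches the construction when $N\ge 2k$. Finally we show that no read-out improves the exponent.

### 4.1 Construction of the Encoding

The first lemma realizes integer weights by repeating bits. The second lets several outputs share spare neurons. We write $\{t\}$ for the fractional part of $t$. Floors and fractional parts of vectors are taken coordinatewise.

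**Lemma 1.** *Let $g_l:I_n\to\{0,1\}$ be finitely many functions and let $t_l$ be positive integers. There is an encoder with $2\sum_lt_l$ bits with the following property. For any vectors $z_l\in\mathbb Z^N$ with $\|z_l\|\le t_l$, some sign matrix $B$ satisfies*
$$BA(x)=4\sum_lg_l(x)z_l-2\sum_lz_l .$$

*Proof.* Repeat the bit $2g_l(x)-1$ exactly $2t_l$ times. In row $i$ of $B$, give these copies signs whose sum is $2(z_l)_i$. ∎

**Lemma 2.** *Let $q\ge2$ and $N'\ge k$ be integers, and let $K=\lfloor q^{(N'-k)/k}\rfloor$. There is a matrix $\Gamma\in\mathbb R^{k\times N'}$ such that every $y\in\mathbb R^k$ admits $z\in\mathbb Z^{N'}$ with*
$$\|\Gamma z-y\|\le1/K,\qquad \|z\|\le\|y\|+N'q .$$

*Proof.* Take $\Gamma=[\,\mathrm{Id}\mid\Theta\,]$, where $\Theta_{ij}=\{q^{j-1}/K^i\}$ for $1\le i\le k$ and $1\le j\le N'-k$. Put
$$a_i=\lfloor K\{y_i\}\rfloor,\qquad Z=\sum_{i=1}^ka_iK^{i-1}.$$
Then $0\le Z<K^k\le q^{N'-k}$. Let $z''$ be the vector of the $N'-k$ base-$q$ digits of $Z$.

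We have $(\Theta z'')_i\equiv Z/K^i \pmod 1$. Both $\{Z/K^i\}$ and $\{y_i\}$ lie in $[a_i/K,(a_i+1)/K)$. Hence some $z'\in\mathbb Z^k$ satisfies $\|z'+\Theta z''-y\|\le1/K$. It has $\|z'\|\le\|y\|+(N'-k)q+1$. Take $z=(z',z'')$. ∎

**Theorem 4.1 (Upper bound).** *For all $n\ge1$,*
$$E_{\rm lin}(m)\le C\,\frac{(\ln M)^{r}}{M^{r}} .$$
*If $N\ge2k$, then*
$$E_{\rm lin}(m)\le C\,\frac{(\ln M)^{r-1}}{M^{r}} .$$

*Proof.* Let $M$ be large, and set
$$L=\lceil r\log_2M\rceil,\qquad H=M/8,\qquad q=\lfloor M/(8NL)\rfloor .$$
Choose binary digits $x_{jl}\in\{0,1\}$ with $|x_j-\sum_{l=1}^L2^{-l}x_{jl}|\le M^{-r}$. We use these digits as the functions in Lemma 1, with
$$t_{jl}=\lfloor H2^{-l}\rfloor+Nq .$$
For each $j$ we have $\sum_lt_{jl}\le M/4$.

For the first bound, apply Lemma 2 with $N'=N$ to each vector $H2^{-l}w^j$. This gives integer vectors $z_{jl}$ with $\|z_{jl}\|\le t_{jl}$. By Lemma 1, an affine read-out can output $(Hn)^{-1}\Gamma\sum_{j,l}x_{jl}z_{jl}$. Its error is at most $L/(HK)+M^{-r}$, where $K=\lfloor q^{r-1}\rfloor$. This proves the first bound.

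For the second bound, apply Lemma 2 with $N'=N-k$, so that now $K=\lfloor q^{r-2}\rfloor$. The first $N-k$ neurons compute $u=\sum_{j,l}x_{jl}z_{jl}$. The magnified remainders
$$\rho_{jl}=Kq\,\big(H2^{-l}w^j-\Gamma z_{jl}\big)$$
lie in $[-q,q]^k$. In the last $k$ neurons, give the digit $x_{jl}$ the weight $\lfloor\rho_{jl}\rfloor$.

It remains to keep the $L$ fractional parts from accumulating. Divide $\{1,\dots,L\}$ into at most $3r$ groups, each of size at most $\frac12\log_2M$. For each $j$, each group $G$ and each pattern $a\in\{0,1\}^G$, add the indicator of the event $(x_{jl})_{l\in G}=a$ as a further function, with $t=L$. Give it weight zero in the first $N-k$ neurons and weight $\lfloor\sum_{l\in G}a_l\{\rho_{jl}\}\rfloor$ in the last $k$.

For each $j$, the new values of $t$ sum to at most $3r\sqrt M L\le M/4$. The encoder therefore has at most $m$ bits. The last $k$ neurons now compute a vector $v$ with
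$$\Big\|v-\sum_{j,l}x_{jl}\rho_{jl}\Big\|\le3rn .$$
The read-out $(Hn)^{-1}\big(\Gamma u+v/(Kq)\big)$ has error at most $3r/(HKq)+M^{-r}$. Since $HKq\ge cM(M/\ln M)^{r-1}$, the second bound follows. ∎

### 4.2 Lower Bound for Linear Output Layers

Write $\mathrm e(t)=\exp(2\pi it)$. The counts are integers, so $\mathrm e(\cdot)$ annihilates their integer combinations. We use this to turn an accurate simulation into a simple formula for a high-frequency character $\mathrm e(\xi^{\mathsf T}x)$. We then show that few characters have such a formula.

Assume $n\ge2k$, and let $h=\lfloor n/(2k)\rfloor\ge n/(4k)$. We consider only layers of the form
$$W=[\,\underbrace{\mathrm{Id}\mid\cdots\mid \mathrm{Id}}_{h}\mid W'\,],\qquad W'\in[0,1]^{k\times(n-hk)}. \tag{1}$$
The matrix $W'$ has at least $n/2$ columns.

**Lemma 3.** *Let $W$ have the form (1). Suppose that $\|\gamma+\Gamma BA(x)-Wx/n\|\le1/(16k)$ on $I_n$, where $B\in\{\pm1\}^{N\times m}$. For every integer $Q\ge1$ there is $\lambda\in\mathbb R^k$ such that*
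$$M\le\|\lambda\|\le40k^2NMQ^{r-1}$$
*and $n\Gamma^{\mathsf T}\lambda=z+\theta$ with $z\in\mathbb Z^N$ and $\|\theta\|\le1/Q$.*

*Proof.* For any $\lambda$, the oscillation of $\lambda^{\mathsf T}Wx/n$ on $I_n$ is $\|W^{\mathsf T}\lambda\|_1/n\ge\|\lambda\|_1/(4k)$. So the oscillation of $\lambda^{\mathsf T}\Gamma BA(x)$ is at least $\|\lambda\|_1/(8k)$. The entries of $BA(x)$ lie in $[-m,m]$, and therefore
$$\|\lambda\|_1\le16km\,\|\Gamma^{\mathsf T}\lambda\|_1 .$$
In particular, $\Gamma$ has rank $k$.

Let $\Gamma_0$ consist of $k$ columns of $\Gamma$ with the largest absolute determinant. By Cramer's rule, each column of $\Gamma$ is a combination of these columns with coefficients in $[-1,1]$. Hence, for all $\lambda$,
$$\|\lambda\|\le16kNM\,\|n\Gamma_0^{\mathsf T}\lambda\|_1 .$$
By rounding, every point of $\mathbb R^k$ is within distance $s=8k^2NM$ of the lattice
$$\mathcal L=\{\lambda:\ n\Gamma_0^{\mathsf T}\lambda\in\mathbb Z^k\}.$$

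The grid $3s\{0,\dots,\lfloor Q^{r-1}\rfloor\}^k$ has more than $Q^{N-k}$ points. Move each of them by at most $s$ to a point of $\mathcal L$. Sort these lattice points into $Q^{N-k}$ boxes of side $1/Q$, according to the fractional parts of the other $N-k$ coordinates of $n\Gamma^{\mathsf T}\lambda$. Two points share a box. Their difference has norm between $s$ and $5sQ^{r-1}$, and it is the required vector. ∎

**Lemma 4.** *Let $\Phi:I_n\to[-1,1]^b$ be measurable, let $\eta_1,\dots,\eta_b\ge0$, and let $V$ be a $D$-dimensional subspace of complex $L^2(I_n)$. Call $\xi\in\mathbb Z^n$ representable if*
$$\big\|\mathrm e(\xi^{\mathsf T}x)-\mathrm e(\rho^{\mathsf T}\Phi(x))f(x)\big\|_{L^2}\le\tfrac12$$
*for some $f\in V$ and some $\rho\in\mathbb R^b$ with $|\rho_j|\le\eta_j$ for all $j$. Then at most $9D\exp(4\pi\sum_j\eta_j)$ vectors are representable.*

*Proof.* Write $\chi_\xi(x)=\mathrm e(\xi^{\mathsf T}x)$. If $\xi$ is representable, then $\|f\|_{L^2}\le3/2$ and $|\langle\chi_\xi,\mathrm e(\rho^{\mathsf T}\Phi)f\rangle|\ge1/2$.

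Expand $\mathrm e(\rho^{\mathsf T}\Phi)$ as a power series in $\Phi$. The coefficient of $\Phi^\nu$ has modulus at most
$$a_\nu=\prod_j\frac{(2\pi\eta_j)^{\nu_j}}{\nu_j!},$$
which does not depend on $\xi$. Let $\Pi_\nu$ be the orthogonal projection onto $\Phi^\nu V$. Since $|\Phi^\nu|\le1$,
$$\tfrac12\le\tfrac32\sum_\nu a_\nu\|\Pi_\nu\chi_\xi\|_{L^2}.$$

The characters are orthonormal, so $\sum_\xi\|\Pi_\nu\chi_\xi\|_{L^2}^2\le D$. Sum the last display over a finite set $\Xi$ of representable vectors and apply Cauchy–Schwarz. This gives
$$|\Xi|\le3\sqrt{|\Xi|D}\sum_\nu a_\nu .$$
Finally, $\sum_\nu a_\nu=\exp(2\pi\sum_j\eta_j)$. ∎

**Theorem 4.2 (Lower bound for affine read-outs).** *For $n\ge2k$,*
$$E_{\rm lin}(m)\ge c\,\frac{(\ln M)^{r-1}}{M^{r}} .$$

*Proof.* Let $M$ be large, and put
$$Q=\lceil32\pi NM/\ln M\rceil,\qquad\Lambda=40k^2NMQ^{r-1}.$$
The number $1/(96\pi k\Lambda)$ has order $(\ln M)^{r-1}/M^r$. Suppose that a simulation with affine read-outs has error at most this number.

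For each $W$ of the form (1), take $\lambda,z,\theta$ from Lemma 3. Let $\xi=\xi(W)\in\mathbb Z^n$ be obtained by rounding each coordinate of $W^{\mathsf T}\lambda$ to a nearest integer. We count the vectors $\xi(W)$ in two ways.

*There are few of them.* Omit the subscript $W$ and define
$$R(x)=\lambda^{\mathsf T}\big(Wx-n\gamma-n\Gamma BA(x)\big).$$
The error assumption gives $|R(x)|\le n/(96\pi)$. Moreover, $R$ is an affine function of $\Phi(x)=(A(x),x)\in[-1,1]^{m+n}$. We have the identity
$$\xi^{\mathsf T}x=z^{\mathsf T}BA(x)+\Big[\theta^{\mathsf T}BA(x)+(\xi-W^{\mathsf T}\lambda)^{\mathsf T}x\Big]+n\lambda^{\mathsf T}\gamma+R(x). \tag{2}$$
The first term on the right is an integer. The bracket equals $\rho^{\mathsf T}\Phi(x)$, where $|\rho_j|\le\eta_j$, with $\eta_j=N/Q$ in the first $m$ coordinates and $\eta_j=1/2$ in the last $n$. By the choice of $Q$,
$$4\pi\sum_j\eta_j\le\frac n8\ln M+2\pi n .$$

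Let $d=\lceil n/8\rceil$. Since $d!\ge(d/3)^d$, the Taylor polynomial of $\mathrm e(R)$ of degree $d-1$ has error at most
$$\frac{(2\pi|R|)^d}{d!}\le\Big(\frac{6\pi|R|}{d}\Big)^d\le\frac12 .$$
By (2), every $\xi(W)$ is therefore representable, with $V$ the space of polynomials of degree less than $d$ in $\Phi$.

Weighting each monomial by $M^{-\text{degree}}$ gives
$$\dim V\le M^{d-1}(1-1/M)^{-(m+n)}\le M^{n/8}\exp(4n).$$
Lemma 4 now shows that there are at most $9M^{n/4}\exp(11n)$ distinct vectors $\xi(W)$.

*Each arises from few layers.* Fix such a vector $\xi$, and let $\xi_0$ consist of its first $k$ coordinates. If $\xi(W)=\xi$, then $\|\xi_0-\lambda\|\le1/2$ by (1), so $\|\xi_0\|\ge M/2$. Every column $w^j$ of $W$ that belongs to $W'$ satisfies
$$|\xi_0^{\mathsf T}w^j-\xi_j|\le\frac{k+1}2\le k .$$
This confines $w^j$ to a subset of $[0,1]^k$ that depends only on $\xi$ and has volume at most $4k/M$. Hence $W'$ lies in a set of volume at most $(4k/M)^{n/2}$.

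These sets cover all choices of $W'$, so
$$1\le9M^{n/4}\exp(11n)\,(4k/M)^{n/2}.$$
This is false once $M$ exceeds a constant independent of $n$. ∎

### 4.3 Lower Bound for Arbitrary Activations and Depth

For a general read-out we know only that inputs with equal counts have nearly equal values of $Wx$. If the error is very small, many separated sets of values of $Wx$ must each use a tiny share of the possible count vectors. A polynomial of low degree then vanishes on such a share. We show that no small space of functions of $x$ can supply these polynomials for most $W$.

**Lemma 5.** *Let $\Omega$ be a finite probability space in which every point has positive mass. Let $V$ be a space of real functions on $\Omega$, of dimension $D\ge1$. There is a function $u:\Omega\to[0,1]$, not identically zero, such that*
$$\max_\Omega\,(uf)^2\le2D\,\mathbb E\,(uf)^2\qquad\text{for all }f\in V .$$

*Proof.* Start with $s_0=1$. Given $s_t>0$, define
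$$\kappa_t(a)=\max\{f(a)^2:\ f\in V,\ \mathbb E\,s_tf^2\le1\},\qquad s_{t+1}=\min(1,2D/\kappa_t),$$
with $s_{t+1}=1$ where $\kappa_t=0$. Smaller weights give larger $\kappa_t$, so $s_{t+1}\le s_t$ by induction.

The function $\kappa_t$ is the sum of the squares of a basis of $V$ that is orthonormal for the weight $s_t$. Hence
$$\mathbb E\,s_{t+1}\kappa_t\le\mathbb E\,s_t\kappa_t=D .$$
Wherever $s_{t+1}<1$ we have $s_{t+1}\kappa_t=2D$. This event therefore has probability at most $1/2$, and $\mathbb E\,s_{t+1}\ge1/2$.

For each $f\in V$ we also have $s_{t+1}f^2\le2D\,\mathbb E\,s_tf^2$ pointwise. Take $u=(\lim_ts_t)^{1/2}$. ∎

**Lemma 6.** *Let $U\subseteq\{-m,-m+2,\dots,m\}^N$, and let $0\le\ell\le m$ be an integer. The real polynomials of degree at most $\ell$ in each variable, restricted to $U$, form a space of dimension at least*
$$|U|\Big(\frac{\ell+1}{m+1}\Big)^N .$$

*Proof.* Order the monomials by total degree and then lexicographically. Keep a monomial if, as a function on $U$, it is outside the span of its predecessors. The kept monomials form a basis of the functions on $U$, so there are $|U|$ of them.

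A multiple of a discarded monomial is discarded. The $(m+1)$-st power of each variable is also discarded, because that variable takes at most $m+1$ values. The kept exponents therefore form a downward closed subset of $\{0,\dots,m\}^N$.

Such a set meets each axis-parallel line in an initial segment. Restricting one exponent to be at most $\ell$ thus retains at least a fraction $(\ell+1)/(m+1)$ of the set, and leaves it downward closed. Do this for all $N$ exponents. ∎

**Lemma 7.** *There is $n_0=n_0(k)$ such that the following holds for $n\ge n_0$. Put*
$$p=\lfloor n/4\rfloor,\qquad T=\frac{p}{9\pi k},\qquad\Delta=\exp(n/5).$$
*Let $V$ be a finite-dimensional space of real Borel functions in $L^2(I_n)$ with $\sup f^2\le\Delta\|f\|_{L^2}^2$ for all $f\in V$. Let $O$ be a nonempty open subset of $\mathbb R^k/T\mathbb Z^k$. Let $\mathcal G(O)$ be the set of $W\in[0,1]^{k\times n}$ for which some nonzero $f\in V$ vanishes almost everywhere on $\{x\in I_n:Wx\bmod T\in O\}$. Then $\mathcal G(O)$ is Borel and has volume less than $1/2$.*

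*Proof.* We may assume $V\ne\{0\}$. Choose an orthonormal basis $(a_s)$ of $V$. The hypothesis gives $\sum_sa_s(x)^2\le\Delta$ for all $x$.

The quadratic form $f\mapsto\int f(x)^2\mathbf 1[Wx\bmod T\in O]\,dx$ is Borel in $W$, and $\mathcal G(O)$ is the set on which it is singular. So $\mathcal G(O)$ is Borel. On this set, Gaussian elimination gives a Borel choice of a unit vector $f_W=\sum_sb_s(W)a_s$ in the kernel. Put $f_W=0$ and $b_s(W)=0$ elsewhere.

Suppose that $\mathcal G(O)$ has volume at least $1/2$. Let $\mu$ be the image of the measure $f_W(x)^2\,dx\,dW$ under the map
$$(x,W)\mapsto Wx/T\in\mathbb R^k/\mathbb Z^k .$$
Its total mass lies in $[1/2,1]$, and it vanishes on the open set $O/T$.

We estimate its Fourier coefficients. For $j\in\mathbb Z^k\setminus\{0\}$,
$$\widehat\mu(j)=\sum_{s,t}\iint a_s(x)a_t(x)\,b_s(W)b_t(W)\,\mathrm e(-j^{\mathsf T}Wx/T)\,dx\,dW .$$
Choose $i$ with $|j_i|=\|j\|$, and freeze all rows of $W$ except the $i$-th. The frozen rows contribute a phase factor that depends only on $x$. By Plancherel's theorem, the kernel $\mathrm e(-\tau w^{\mathsf T}x)$ defines an operator of norm $|\tau|^{-n/2}$ on $L^2(\mathbb R^n)$. By Cauchy–Schwarz, with the norms of the $b$-terms taken over the free row,
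$$\sum_{s,t}\|a_sa_t\|_{L^2}\|b_sb_t\|_{L^2}\le\Big\|\sum_sa_s^2\Big\|_{L^2}\Big\|\sum_sb_s^2\Big\|_{L^2}\le\Delta .$$
Integrating over the frozen rows, and also using $|\widehat\mu(j)|\le1$, we obtain
$$|\widehat\mu(j)|\le\Delta\min\big(1,(T/\|j\|)^{n/2}\big).$$

For large $n$ we have $T\ge1$ and $n/2\ge p+k+1$. Therefore
$$\sum_j\|j\|^p|\widehat\mu(j)|\le C_k\Delta T^{p+k}.$$
It follows that $\mu$ has a density $g$ of class $C^p$. At a point $y_0\in O/T$, this density vanishes together with all its derivatives.

Every point of the torus has the form $y_0+y$ with $\|y\|\le1/2$, and then $2\pi|j^{\mathsf T}y|\le\pi k\|j\|$. Taylor's theorem along the segment from $y_0$ gives
$$\frac12\le\max g\le\frac{(\pi k)^p}{p!}\,C_k\Delta T^{p+k}\le C_k\Delta n^k\Big(\frac{3\pi kT}{p}\Big)^p=C_kn^k\exp(n/5)\,3^{-p}.$$
Since $(\ln3)/4>1/5$, this is false for $n\ge n_0(k)$. ∎

**Theorem 4.3 (Lower bound for all read-outs).** *For $n\ge2k$,*
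$$E(m)\ge\frac{c}{(M\ln M)^{r}} .$$

*Proof.* Consider a simulation with error at most $\epsilon$, where $\epsilon>0$. We may assume $M\ge20$ and $n_0\ge20$.

If $n<n_0$, take $W=[\,\mathrm{Id}\mid0\,]$. The read-out takes at most $(m+1)^N$ values, and every point of $[0,1/n]^k$ is within $\epsilon$ of one of them. So $(m+1)^N(2\epsilon)^k\ge n^{-k}$, which gives $\epsilon\ge cM^{-r}$.

Now let $n\ge n_0$, and put $\ell=\lfloor n/(20N\ln M)\rfloor$. Let $\Omega$ be the set of codewords $a$ for which $A^{-1}(a)$ has positive volume, with these volumes as probabilities. Let $V$ be the space of real polynomials of total degree at most $N\ell$, restricted to $\Omega$. Weighting each multilinear monomial by $M^{-2\cdot\text{degree}}$ gives
$$2\dim V\le2M^{2N\ell}(1+M^{-2})^m\le2\exp(n/10+n/M)\le\exp(n/5).$$

Take $u$ from Lemma 5, and let $\Omega'=\{u>0\}$. Define
$$\widetilde V=\{(uf)\circ A:\ f\in V\},$$
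with the value zero where $A(x)\notin\Omega$. This space does not depend on $W$, and it satisfies the hypothesis of Lemma 7.

Let $T$ be as in Lemma 7, and put $J=\lfloor T/(4\epsilon n)\rfloor$. We claim that
$$J^k\le2\Big(\frac{m+1}{\ell+1}\Big)^N. \tag{3}$$
Suppose not. Let $O_1,\dots,O_{J^k}$ be the open cubes of side $\epsilon n$ centered at the points of $(T/J)\mathbb Z^k$ in $\mathbb R^k/T\mathbb Z^k$. Any two are at distance at least $3\epsilon n$.

Fix $W\in[0,1]^{k\times n}$, and set
$$U=\{B_Wa:\ a\in\Omega'\},\qquad S_i=\{B_WA(x):\ A(x)\in\Omega',\ Wx\bmod T\in O_i\}.$$
If $B_WA(x)=B_WA(x')$, then $\|Wx-Wx'\|\le2\epsilon n$. The sets $S_i$ are therefore disjoint subsets of the nonempty set $U$. At least half of them satisfy
$$|S_i|\le\frac{2|U|}{J^k}<|U|\Big(\frac{\ell+1}{m+1}\Big)^N .$$

For each such $i$, Lemma 6 gives a polynomial $P$ of total degree at most $N\ell$ that vanishes on $S_i$ but not on all of $U$. Then
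$$x\mapsto u(A(x))\,P(B_WA(x))$$
is a nonzero member of $\widetilde V$. It vanishes whenever $Wx\bmod T\in O_i$.

Thus every $W$ belongs to at least half of the sets $\mathcal G(O_i)$ associated with $\widetilde V$. One of these sets must have volume at least $1/2$, contrary to Lemma 7. This proves (3).

Finally, $(m+1)/(\ell+1)\le40NM\ln M$, while $J+1>T/(4\epsilon n)\ge c/\epsilon$. Together with (3), these inequalities prove the theorem. ∎

## 5 Energy Complexity and Implications for Hardware

### 5.1 Input Size and Energy at a Given Accuracy

Let $m(\epsilon)$ be the least number of input bits that permits error $\epsilon$, and let $m_{\rm lin}(\epsilon)$ be the same number for affine read-outs. Inverting Theorems 4.1–4.3 gives the following.

**Corollary 5.1.** *Fix $N\ge k$. For all $n\ge2k$ and all $0<\epsilon\le\epsilon_0(N,k)$,*
$$\frac{c\,n\,\epsilon^{-k/N}}{\ln(1/\epsilon)}\le m(\epsilon)\le m_{\rm lin}(\epsilon)\le C\,n\,\epsilon^{-k/N}\ln(1/\epsilon).$$
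*If $N\ge2k$, then*
$$m_{\rm lin}(\epsilon)\asymp n\,\epsilon^{-k/N}\big(\ln(1/\epsilon)\big)^{1-k/N}.$$

The layer performs $Nm$ XNOR operations. For fixed width, the corollary therefore also gives the optimal energy, when energy is counted in such operations as in [1].

### 5.2 Consequences for Design

A small increase in width can greatly reduce the input size. Independent streams use on the order of $\epsilon^{-2}$ bits per coordinate. With two binary neurons per real neuron and a linear output layer, the optimum is $\Theta\big(\sqrt{\ln(1/\epsilon)/\epsilon}\big)$. Three binary neurons shared by two real neurons need $\epsilon^{-2/3}$ bits per coordinate, up to a logarithm. Assigning the third neuron to only one of the two outputs would leave the exponent at $1$.

The encoder of Theorem 4.1 treats each coordinate separately, so joint encoding gains at most a constant factor when the read-out is affine and $N\ge2k$. The construction is also an ordinary ReLU BNN: appending $m$ constant input bits makes every count nonnegative, and ReLU then acts as the identity.

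These are worst-case asymptotic statements. We have not optimized the constants or their dependence on the width, and the energy count omits the encoder and the read-out.

## 6 Conclusion

When $N$ binary neurons replace $k$ real neurons, the best error attainable with $M$ bits per input coordinate is $M^{-N/k}$ up to logarithmic factors. Joint encodings, nonlinear activations and later layers do not change the exponent. With a linear output layer and $N\ge2k$, the exact order is $(\ln M)^{N/k-1}M^{-N/k}$.

Two logarithmic gaps remain. For affine read-outs with $N<2k$, our bounds differ by a factor $\ln M$. For arbitrary read-outs, we have not determined the power of the logarithm.
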